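# Compound Random Measures with unequal power-law indices

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneous compound random measure (CoRM) with a regularly varying directing Lévy measure has regularly varying marginals, all with the same index. We study when the indices can differ. Suppose that the $j$-th marginal tail integral is of order $y^{-\sigma_j}$ at zero, with $0<\sigma_j<1$, and let $\sigma=\min_j\sigma_j$. If one of these tail integrals is $O(y^{-\sigma}(\log y)^{-b})$ at infinity for some $b>1/2$, then the $\sigma_j$ coincide, whatever the scores. The exponent $1/2$ is optimal. Indeed, one explicit directing measure, built from a Sidon set, yields as exact marginals any Lévy densities bounded below by a positive multiple of $s^{-1-\sigma}(\log(e+s))^{-1/2}$. We also determine, up to one endpoint, the indices in $(0,1)$ that a given directing measure can generate.

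## 1 Introduction

Many priors for grouped data in Bayesian non-parametrics are built from a vector of dependent *completely random measures* (CRMs), with one component for each group. The small jumps of a component govern its large-sample behaviour. If their tail integral is regularly varying with index $\sigma\in(0,1)$, a sample of size $n$ from the normalized measure has about $n^\sigma$ distinct values, see Gnedin, Hansen and Pitman (2007). The same index controls sparsity in the random graphs of Caron and Fox (2017). Ayed, Lee and Caron (2019) add a second exponent for the large jumps. When the groups are heterogeneous, it is natural to want a different index for each group.

The *compound random measures* (CoRMs) of Griffin and Leisen (2017) multiply the jumps of one directing CRM by random scores. Todeschini, Miscouridou and Caron (2020) use them for networks with overlapping communities, and Riva Palacio and Leisen (2021) study their Lévy copulas. Griffin and Leisen (2017) find directing measures that give identical gamma, stable or generalized gamma marginals. Theorem 3 of Riva Palacio and Leisen (2017) states that regular variation passes from the directing measure to every marginal, and its proof shows that the index is preserved. Unequal indices therefore require an irregular directing measure.

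Each marginal is a multiplicative convolution, an operation studied for Lévy measures by Barndorff-Nielsen, Rosiński and Thorbjørnsen (2008). For tails at infinity, Breiman (1965) showed that a light enough factor preserves regular variation. The converse results closest to our problem are those of Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009) and their multivariate extension by Damek, Mikosch, Rosiński and Samorodnitsky (2014). There the known factor has a finite moment of order above the index, and regular variation of the other factor is recovered when a Mellin transform does not vanish. In our problem both factors are unknown, and we assume no moments of the scores.

We show that the possibility of unequal indices is decided by the *large* jumps of the marginals. For marginals with power-law behaviour at zero, we give an integrability condition at infinity which forces a common index. On the other side of this condition, we construct CoRMs with exactly prescribed marginals. For Lévy densities with a power law at zero and a logarithmically corrected power law at infinity, the two results give a necessary and sufficient condition. We also describe which indices a fixed directing measure can generate when it is not regularly varying. To our knowledge, these questions have not been answered before.

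Section 2 fixes the notation. Section 3 contains the main results. Section 4 treats general regularly varying marginals, and Section 5 gives conclusions. The proofs are collected in Section 6.

## 2 Preliminaries

A *Lévy measure* is a non-zero measure $\rho$ on $(0,\infty)$ such that

$$\int_0^\infty \min\{1,s\}\,\rho(ds)<\infty. \tag{1}$$

Its *tail integral* is $U(y)=\rho((y,\infty))$, and its density, when there is one, is called a *Lévy density*. We consider only homogeneous CRMs without fixed jumps. Their intensities have the form $\rho(ds)\alpha(dx)$, and the location measure $\alpha$ plays no role below.

**Definition 1.** Let $\rho^\star$ be a Lévy measure, the *directing measure*, and let $\boldsymbol S=(S_1,\dots,S_d)$ be a random vector in $(0,\infty)^d$, the *scores*. The associated CoRM is the vector of CRMs with jump intensity

$$\tilde\rho_d(B)=\int_0^\infty \mathbb P[z\boldsymbol S\in B]\,\rho^\star(dz). \tag{2}$$

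We require that the marginals $\rho_1,\dots,\rho_d$ of $\tilde\rho_d$ satisfy (1).

Since $\min\{1,\|\boldsymbol s\|\}\le\sum_j\min\{1,s_j\}$, this requirement makes $\tilde\rho_d$ a multivariate Lévy measure. The tail integrals $U^\star$ of $\rho^\star$ and $U_j$ of $\rho_j$ are related by

$$U_j(y)=\mathbb E\big[U^\star(y/S_j)\big]. \tag{3}$$

Our impossibility results allow any law for $\boldsymbol S$. In our constructions the scores are independent and have densities.

**Definition 2.** A Lévy measure is *regularly varying with index* $\sigma\in[0,1)$ if $U(y)=y^{-\sigma}L(1/y)$ with $L$ slowly varying at infinity.

**Definition 3.** A set $A$ of positive integers is a *Sidon set* if every non-zero integer has at most one representation $a-a'$ with $a,a'\in A$.

We write $f\asymp h$ when $f/h$ is bounded above and below by positive constants on the range indicated. We set $x^+=\max\{x,0\}$ and $\log^+s=(\log s)^+$. Throughout, $g:[0,\infty)\to(0,\infty)$ is a non-increasing function.

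## 3 Integrability conditions for a common index

Suppose that marginal processes have been chosen for the $d$ groups, and that we wish to couple them through a CoRM. We address two questions:

1. which conditions on the marginals force a common index, see Theorem 1;
2. which conditions allow the marginals to be prescribed freely, see Theorem 2.

Corollary 1 combines the two answers.

**Theorem 1.** *Consider a CoRM with $U_j(y)\asymp y^{-\sigma_j}$ as $y\to0$, where $\sigma_j\in(0,1)$ for $j=1,\dots,d$. Let $\sigma=\min_j\sigma_j$. Suppose that, for at least one $k$,*

$$U_k(y)\le y^{-\sigma}g(\log y)\quad\text{for } y\ge1,\qquad\text{where}\qquad \int_1^\infty\frac{g(x)}{\sqrt x}\,dx<\infty. \tag{4}$$

*Then $\sigma_1=\dots=\sigma_d$. Moreover, $U^\star(y)\asymp y^{-\sigma}$ as $y\to0$, and $\mathbb E[S_j^\sigma]<\infty$ for every $j$.*

Condition (4) does not require $\int_1^\infty s^\sigma\rho_k(ds)$ to be finite. For instance, $g(x)=(1+x)^{-b}$ is allowed for every $b>1/2$. When $d=1$, the theorem is a converse, at the level of orders of magnitude, to Theorem 3 of Riva Palacio and Leisen (2017).

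For $\sigma\in(0,1)$ and a Sidon set $A$, define the Lévy measure

$$\rho_A^\star=\sum_{a\in A}e^{\sigma a}\,\delta_{e^{-a}}. \tag{5}$$

**Theorem 2.** *Let $\sigma\in(0,1)$, and let $A$ be a Sidon set with $\sum_{a\in A}g(a)=\infty$. Let $f_1,\dots,f_d$ be any Lévy densities such that*

$$f_j(s)\ge s^{-1-\sigma}g(\log^+s)\qquad\text{for all } s>0. \tag{6}$$

*Then there are independent scores with densities such that the CoRM directed by $\rho_A^\star$ has marginals exactly $\rho_j(ds)=f_j(s)\,ds$.*

*Such a set $A$ exists whenever $\limsup_{x\to\infty}\sqrt x\,g(x)>0$.*

The directing measure does not depend on $d$ or on the target densities. For all the functions $g(x)=c(1+x)^{-1/2}$, $c>0$, one may take

$$A=\bigcup_{i\ge1}\big\{4p_i^2+2p_ik+(k^2\bmod p_i):\ 0\le k<p_i\big\}, \tag{7}$$

where the $p_i$ are any odd primes with $p_{i+1}>6p_i^2$.

The square root has the same origin in both theorems. Informally, $n$ directing jumps with logarithm of order $-T$ can be matched with $n$ score values with logarithm of order $T$, giving $n$ products of order one. The roughly $n^2$ unmatched products must be spread over about $T$ unit intervals of the logarithmic scale. This limits $n$ to about $\sqrt T$, and Sidon sets attain that limit.

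**Corollary 1.** *Let $\sigma_j\in(0,1)$, $\tau_j>0$ and $b_j\in\mathbb R$. Let $f_1,\dots,f_d$ be Lévy densities with*

$$f_j(s)\asymp s^{-1-\sigma_j}\ \text{ on }(0,1],\qquad f_j(s)\asymp s^{-1-\tau_j}(\log(e+s))^{-b_j}\ \text{ on }[1,\infty). \tag{8}$$

*Assume that the $\sigma_j$ are not all equal, and let $\sigma=\min_j\sigma_j$. Then $f_1,\dots,f_d$ are the marginals of a CoRM if and only if, for every $j$,*

$$\tau_j<\sigma,\qquad\text{or}\qquad \tau_j=\sigma\ \text{ and }\ b_j\le\tfrac12 .$$

We illustrate these results with some standard processes.

**Example 1: Stable and generalized gamma marginals.** Let $0<\sigma_1<\sigma_2<1$. No CoRM has the stable marginals $s^{-1-\sigma_1}$ and $s^{-1-\sigma_2}$. However, for every $\epsilon>0$ there is a CoRM with marginals

$$s^{-1-\sigma_1}\qquad\text{and}\qquad s^{-1-\sigma_2}+\epsilon s^{-1-\sigma_1}.$$

The perturbation leaves the index $\sigma_2$ at zero unchanged. By Theorem 1, generalized gamma marginals $c_js^{-1-\sigma_j}e^{-\lambda_js}$ with unequal $\sigma_j\in(0,1)$ cannot be coupled by any CoRM.

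**Example 2: Beta prime marginals.** Ayed, Lee and Caron (2019) use densities proportional to $s^{-1-\sigma_j}(c_j+s)^{\sigma_j-\tau_j}$, with $c_j,\tau_j>0$. If the $\sigma_j\in(0,1)$ are not all equal, these densities are the marginals of a CoRM exactly when $\max_j\tau_j\le\min_j\sigma_j$.

## 4 Other properties of regularly varying marginals

We now allow arbitrary slowly varying factors at zero. We first fix the directing measure and vary the scores. We then give a version of Theorem 1 for regularly varying marginals.

### 4.1 Indices generated by a given directing measure

Let

$$\beta=\limsup_{y\to0}\frac{\log U^\star(y)}{\log(1/y)}$$

be the Blumenthal–Getoor index of $\rho^\star$. Let $\gamma\in[0,\infty]$ be the infimum of the $p\ge0$ for which there are $C,y_0>0$ with $U^\star(y_0)>0$ and

$$U^\star(y/s)\le Cs^pU^\star(y)\qquad\text{for } s\ge1,\ 0<y\le y_0 .$$

This is the upper Matuszewska index of $t\mapsto U^\star(1/t)$, see Chapter 2 of Bingham, Goldie and Teugels (1987). If $\rho^\star$ is regularly varying, both $\beta$ and $\gamma$ equal its index.

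**Theorem 3.** *Let $\rho^\star$ be any Lévy measure.*

*(i) Every regularly varying marginal of a CoRM directed by $\rho^\star$ has its index in $[\beta,\gamma]$.*

*(ii) Let $\sigma\in(0,1)$ satisfy $\sigma\le\gamma$ and $\lim_{y\to0}y^\sigma U^\star(y)=0$. Then some score with a density gives a regularly varying marginal of index $\sigma$. In particular, this holds for every $\sigma\in(\beta,\gamma]\cap(0,1)$.*

Thus a directing measure admits regularly varying marginals with two different indices if and only if $\beta<\min\{\gamma,1\}$. The left endpoint $\beta$ cannot always be included, as the next example shows.

**Example 3: A directing measure with no regularly varying marginal.** We adapt the log-periodic measures of Jacobsen et al. (2009). For $\sigma\in(0,1)$ let

$$\rho^\star(dz)=\Big(2+\sum_{n\ge1}2^{-n}\cos\frac{\log z}{n}\Big)z^{-1-\sigma}dz .$$

Here $U^\star(y)\asymp y^{-\sigma}$ on $(0,\infty)$, so $\beta=\gamma=\sigma$, and any admissible score has $\mathbb E[S_j^\sigma]<\infty$. By (3),

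$$y^\sigma U_j(y)=\frac{2\,\mathbb E[S_j^\sigma]}{\sigma}+\sum_{n\ge1}2^{-n}\operatorname{Re}\frac{y^{\mathrm i/n}\,\mathbb E[S_j^{\sigma-\mathrm i/n}]}{\sigma-\mathrm i/n}.$$

This is an almost periodic function $\phi$ of $x=\log(1/y)$. It is not constant, because $\mathbb E[S_j^{\sigma-\mathrm i/n}]\ne0$ for large $n$. Regular variation would give $\phi(x+t)-\phi(x)\to0$ as $x\to\infty$ for every $t$. This is impossible, since an almost periodic function that tends to zero vanishes identically.

### 4.2 Arbitrary slowly varying factors

**Theorem 4.** *Consider a CoRM whose marginals are regularly varying with indices $\sigma_1,\dots,\sigma_d\in[0,1)$. If $\int_1^\infty s^p\rho_k(ds)<\infty$ for some $k$ and some $p>\min_j\sigma_j$, then $\sigma_1=\dots=\sigma_d$.*

In particular, among regularly varying marginals, a single one with finite mean forces a common index. For example, a gamma process cannot be coupled by a CoRM with a generalized gamma process of positive index. Example 1 shows that $p=\min_j\sigma_j$ is the right boundary for the moment order: there the indices differ, and both marginals have $\int_1^\infty s^p\rho_j(ds)<\infty$ for every $p<\sigma_1$.

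## 5 Conclusions

The common index found by Riva Palacio and Leisen (2017) persists without any regularity of the directing measure, provided that the marginals are regularly varying and one of them has light enough large jumps. In the class (8), Corollary 1 locates the boundary exactly, at the tail $y^{-\sigma}(\log y)^{-1/2}$. Beyond that boundary, one directing measure suffices to realize every family of marginals in the class. For modelling, this means that a CoRM with regularly varying marginals can have group-specific indices only if every marginal has infinite mean.

Two finer points are left open. Theorems 1 and 2 do not give an exact integral test for every monotone $g$: we have not decided the case $g(x)\asymp x^{-1/2}(\log x)^{-c}$ with $0<c\le1$, which is an iterated logarithm in the jump size. We also have no general criterion for the endpoint $\beta$ in Theorem 3.

## 6 Supplementary Material: Proofs

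The letters $c$ and $C$ denote positive constants which may change from line to line. They do not depend on the running variables.

Choose $\kappa_j>0$ with $\mathbb P[S_j\ge\kappa_j]\ge1/2$. Then (3) gives an inequality that we use repeatedly:

$$U^\star(y)\le2\,U_j(\kappa_jy)\qquad\text{for all } y>0. \tag{9}$$

### Proof of Theorem 1

Write $S=S_k$ and $U=U_k$. In this proof, $T$ and $N$ range over $1,2,4,8,\dots$. Let $G(T)=\sum_{m=0}^Tg(m)$. The monotonicity of $g$ and (4) imply

$$\sum_T\sqrt T\,g(T/2)<\infty,\qquad \sum_T\frac{G(T)}{\sqrt T}<\infty,\qquad g(x)\le Cx^{-1/2},\qquad \int_0^\infty g(x)^2dx<\infty. \tag{10}$$

For the second bound, interchange the sums and use $\sum_{T\ge m}T^{-1/2}\le C(m+1)^{-1/2}$. By the Cauchy–Schwarz inequality, the numbers $\varepsilon_T=\sqrt{g(T/2)G(T)}$ are summable.

**Step 1: Discretization.** Apply (9) to a marginal with index $\sigma$ for small $y$, and to $U$ for large $y$. This gives

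$$U^\star(y)\le Cy^{-\sigma}\qquad\text{for all } y>0. \tag{11}$$

For integers $a,l,m$ define

$$r_a=e^{-\sigma a}\rho^\star\big((e^{-a},e^{-a+1}]\big),\qquad w_l=e^{\sigma l}\,\mathbb P[e^l<S\le e^{l+1}],\qquad u_m=\sum_l w_lr_{l-m}.$$

If $z$ and $S$ lie in the intervals defining $r_a$ and $w_l$, and $l-a=m$, then $zS\in(e^m,e^{m+2}]$. Hence

$$u_m\le e^{\sigma m}U(e^m),\qquad e^{-\sigma n}U(e^{2-n})\le\sum_{i\ge1}e^{-\sigma i}u_{i-n}. \tag{12}$$

We also have

$$r_a\le C,\qquad w_l\le e^{\sigma l},\qquad u_m\le g(m)\ \ (m\ge0),\qquad w_l\le Cg(l/2)\ \ (l\ge0). \tag{13}$$

The first and third bounds follow from (11), (12) and (4). For the last, fix $a_0$ with $r_{a_0}>0$. Then $w_lr_{a_0}\le u_{l-a_0}\le g(l/2)$ for $l\ge2|a_0|$, and the finitely many remaining $l$ are absorbed in the constant.

**Step 2: The $k$-th marginal has index $\sigma$.** For $n\ge1$ put

$$D(n)=\sum_{i=1}^nu_{-i}<\infty,\qquad \Delta_T(n)=\sum_{T\le l<2T}w_lr_{l+n}.$$

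We square $\Delta_T(n)$ and exchange the partners in each product:

$$\Delta_T(n)^2\le2\sum_{T\le l\le l'<2T}(w_lr_{l'+n})(w_{l'}r_{l+n})\le Cg(T/2)\sum_{h=0}^Tu_{h-n}\le Cg(T/2)\big(D(n)+G(T)\big).$$

Here $w_lr_{l'+n}$ was bounded by (13), and $h=l'-l$. Therefore

$$\Delta_T(n)\le C\big(T^{-1/4}\sqrt{D(n)}+\varepsilon_T\big). \tag{14}$$

The terms with $l\le0$ contribute at most a constant to $u_{-n}=\sum_lw_lr_{l+n}$. Summing (14) over $T$ gives $u_{-n}\le C(1+\sqrt{D(n)})$. Since $D$ is non-decreasing, $D(n)\le Cn(1+\sqrt{D(n)})$, and so $D(n)\le Cn^2$. By (12),

$$U(e^{2-n})\le Cn^2e^{\sigma n}.$$

This forces $\sigma_k=\sigma$.

It follows from (12) and (13) that $u_m\le C$ for every integer $m$. Summing the second inequality of (12) over $1\le n\le N$ now gives

$$cN\le\sum_{i\ge1}e^{-\sigma i}\big(D(N)+Ci\big).$$

Hence there is $c_0>0$ such that $c_0N\le D(N)\le CN$ for all large $N$.

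**Step 3: Concentration.** Define a measure on the integers by

$$\lambda_N(\{l\})=\frac{w_l}{N}\sum_{n=1}^Nr_{l+n}.$$

Its total mass is $D(N)/N\ge c_0$ for large $N$. We claim that there is an interval $I_N\subset[-N,\infty)$ of length $3N$ such that

$$\lambda_N(\mathbb Z\setminus I_N)\to0\qquad\text{as } N\to\infty. \tag{15}$$

By (13), $\lambda_N((-\infty,-N))\to0$. By (14),

$$\lambda_N([N^4,\infty))\le C\sum_{T\ge N^4}\big(T^{-1/4}N^{1/2}+\varepsilon_T\big)\to0 .$$

To treat the remaining range, let $J_i=[iN,(i+1)N)$ and put

$$W_i=\sum_{l\in J_i}w_l,\qquad R_i=\sum_{a\in J_i\cup J_{i+1}}r_a,\qquad x_i=\frac{W_iR_i}{N}.$$

Then $\lambda_N(J_i)\le x_i$ and $W_i,R_i\le CN$. If $l\in J_{i+h}$ and $a\in J_i\cup J_{i+1}$, then $(h-2)N<l-a<(h+1)N$. Since $l$ determines $i$, we obtain

$$\frac1N\sum_iW_{i+h}R_i\le\frac1N\sum_{(h-2)N<m<(h+1)N}u_m\le
\begin{cases}C&\text{for every integer } h,\\ 3g((h-2)N)&\text{for } h\ge3.\end{cases} \tag{16}$$

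In particular, if $i'-i\ge3$, then

$$x_ix_{i'}=\frac{W_{i'}R_i}{N}\cdot\frac{W_iR_{i'}}{N}\le Cg(N)\le CN^{-1/2}. \tag{17}$$

Only the indices $-1\le i<N^3$ matter. We discard those with $x_i<N^{-4}$, whose $x_i$ sum to at most $2/N$. For the others, the ratio

$$q_i=\frac{W_i}{R_i}=\frac{Nx_i}{R_i^2}=\frac{W_i^2}{Nx_i}$$

lies in $[cN^{-5},CN^5]$. Split these indices into $O(\log N)$ classes, within each of which $q_i$ varies by a factor of at most $2$.

If $i$ and $i'$ belong to the same class $\mathcal C$, then $W_iR_{i'}=(q_i/q_{i'})W_{i'}R_i\le2W_{i'}R_i$. Thus (16) and (10) give

$$\sum_{\substack{i,i'\in\mathcal C\\ i'-i\ge3}}x_ix_{i'}\le2\sum_{h\ge3}\Big(\frac1N\sum_iW_{i+h}R_i\Big)^2\le18\sum_{h\ge1}g(hN)^2\le\frac CN .$$

Call an index *large* if $x_i>N^{-1/8}$ and *small* otherwise. Let $X$ be the sum of $x_i$ over the small indices of one class. Separating the pairs at distance at most $2$, we get

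$$X^2\le5N^{-1/8}X+C/N,$$

so $X\le CN^{-1/8}$. The small indices therefore contribute $O(N^{-1/8}\log N)$ in total.

Two large indices satisfy $x_ix_{i'}>N^{-1/4}$. By (17), they differ by at most $2$ once $N$ is large. Take $I_N\subset[-N,\infty)$ to be a union of three consecutive intervals $J_i$ that covers all the large indices. This proves (15).

**Step 4: The score $S$ has a finite moment of order $\sigma$.** By definition, $\lambda_{2N}\ge\lambda_N/2$. For large $N$ we have $\lambda_N(I_N)\ge c_0/2$, and hence $\lambda_{2N}(I_N)\ge c_0/4$. By (15), the intervals $I_N$ and $I_{2N}$ must intersect, so

$$\sup I_{2N}\le\sup I_N+6N .$$

Iterating gives $\sup I_N\le C+6N$. Thus $I_N\subset[-N,7N]$ for large $N$.

Let

$$\mathcal W(T)=\sum_{l<T}w_l<\infty,\qquad \mathcal R(T)=\sum_{-T\le a<T}r_a .$$

We have shown that $c_0N/2\le N\lambda_N(I_N)\le\mathcal W(16N)\mathcal R(16N)$. That is,

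$$\mathcal W(T)\mathcal R(T)\ge cT\qquad\text{for large } T .$$

On the other hand, (13) gives

$$\big(\mathcal W(4T)-\mathcal W(2T)\big)\mathcal R(T)\le\sum_{T<m<5T}u_m\le4Tg(T).$$

Together these inequalities yield $\mathcal W(4T)\le(1+Cg(T))\,\mathcal W(2T)$ for large $T$. Since $\sum_Tg(T)<\infty$, the sequence $\mathcal W(T)$ is bounded. Hence $\mathbb E[S^\sigma]\le e^\sigma\sum_lw_l<\infty$.

**Step 5: Conclusion.** By (3) and (11), for small $y$ and any $K\ge1$,

$$cy^{-\sigma}\le U(y)\le U^\star(y/K)+Cy^{-\sigma}\,\mathbb E[S^\sigma\mathbb 1_{\{S>K\}}].$$

Choosing $K$ large shows that $U^\star(y)\asymp y^{-\sigma}$ as $y\to0$. For any $j$, the finiteness of $U_j(1)=\mathbb E[U^\star(1/S_j)]$ then implies $\mathbb E[S_j^\sigma]<\infty$. Finally, (11) gives $U_j(y)\le Cy^{-\sigma}\mathbb E[S_j^\sigma]$, so $\sigma_j=\sigma$. ∎

### Proof of Theorem 2

The idea of creating prescribed values from pairs of distant points is familiar from additive number theory, see Nathanson (2005). Here the unwanted products are cancelled by a Neumann series.

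**Step 1: Reduction.** The scores will be independent, so it suffices to treat one density $f$. Put $F(x)=e^{(1+\sigma)x}f(e^x)$. By (6),

$$F(x)\ge g(x^+).$$

Suppose that $\log S$ has density $e^{-\sigma y}m(y)$. The image of the corresponding marginal under the logarithm then has density $e^{-\sigma x}\mathcal Km(x)$, where

$$\mathcal Km(x)=\sum_{a\in A}m(x+a).$$

The image of $f(s)\,ds$ has density $e^{-\sigma x}F(x)$. We must therefore find a Borel function $m\ge0$ with

$$\mathcal Km=F,\qquad \int_{\mathbb R}e^{-\sigma y}m(y)\,dy=1. \tag{18}$$

**Step 2: An approximate inverse of $\mathcal K$.** Partition $\mathbb R$ into Borel sets $Q_1,Q_2,\dots$ such that $Q_i\subset[n_i,n_i+1)$ for an integer $n_i$, and $F\le M_i$ on $Q_i$ for some $M_i\ge1$.

Enumerate $A$ as $a_1<a_2<\cdots$. For an integer $n\ge0$ we have $a_k+n\le a_{k+n}$, so $\sum_{a\in A}g(a+n)=\infty$. For each $i$ we can therefore choose a probability vector $(\theta_{i,a})_{a\in A}$, supported on finitely many sufficiently large $a$, such that

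$$M_i\theta_{i,a}\le2^{-i-2}g(a+|n_i|),\qquad M_i\sum_a\theta_{i,a}e^{-\sigma(a+n_i)}\le2^{-i-2}. \tag{19}$$

Define the positive linear operators

$$\mathcal B\phi(y)=\sum_i\sum_{a}\theta_{i,a}\,(\phi\mathbb 1_{Q_i})(y-a),\qquad
\mathcal D\phi(x)=\sum_i\sum_{a\ne a'}\theta_{i,a}\,(\phi\mathbb 1_{Q_i})(x+a'-a),$$

where $a$ and $a'$ range over $A$. Separating the terms with $a=a'$ shows that, for $\phi\ge0$,

$$\mathcal K\mathcal B\phi=\phi+\mathcal D\phi .$$

Fix $x$ and $i$. The condition $x+a'-a\in Q_i$ determines the integer $a'-a$. As $A$ is a Sidon set, at most one pair $a\ne a'$ satisfies it. For that pair,

$$x<n_i+1+a-a'\le a+|n_i| .$$

By (19), its contribution to $\mathcal DF(x)$ is at most $2^{-i-2}g(x^+)\le2^{-i-2}F(x)$. Summing over $i$, and also using the second bound of (19), we get

$$\mathcal DF\le\frac F4,\qquad \int_{\mathbb R}e^{-\sigma y}\mathcal BF(y)\,dy\le\frac14. \tag{20}$$

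**Step 3: The exact solution.** Choose $L\ge0$ with $e^{-\sigma L}\le g(0)/4$, and let

$$m_*(y)=e^{\sigma y}\mathbb 1_{[-L-1,-L)}(y).$$

Then $\int e^{-\sigma y}m_*(y)\,dy=1$ and $\mathcal Km_*\le e^{-\sigma L}\mathbb 1_{(-\infty,0)}\le F/4$. For $t\in[0,1]$ set

$$\psi_t=F-t\,\mathcal Km_*,\qquad \phi_t=\sum_{n\ge0}(-\mathcal D)^n\psi_t .$$

We have $3F/4\le\psi_t\le F$. By (20), the series converges absolutely and $|\phi_t-\psi_t|\le F/3$. Therefore

$$0<\phi_t\le\tfrac43F,\qquad \phi_t+\mathcal D\phi_t=\psi_t .$$

The function $m_t=t\,m_*+\mathcal B\phi_t$ is non-negative and satisfies $\mathcal Km_t=F$. By (20), the integral $\int e^{-\sigma y}m_t(y)\,dy$ is finite, and it is an affine function of $t$. It is at most $1/3$ at $t=0$ and at least $1$ at $t=1$. Hence it equals $1$ for some $t$, which solves (18).

**Step 4: Existence of $A$.** This step is classical, and we include it for completeness. The finite blocks are those of Erdős and Turán (1941), and lacunary unions of such blocks go back to Erdős, see Stöhr (1955). Sidon sets with $\sum_{a\in A}a^{-1/2}=\infty$ appear in Riblet and Schehr (2025), see also Wang and Yang (2026).

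For an odd prime $p$, let $b_k=4p^2+2pk+(k^2\bmod p)$ for $0\le k<p$. These numbers lie in $[4p^2,6p^2)$, and their positive differences lie in $(p,2p^2)$.

Suppose that $b_k-b_l=b_{k'}-b_{l'}\ne0$. The four residues combine to a number of absolute value less than $2p$. Hence $k-l=k'-l'$ and $k^2-l^2\equiv k'^2-l'^2\pmod p$. It follows that $k+l\equiv k'+l'\pmod p$, and so $(k,l)=(k',l')$. Thus the block is a Sidon set.

Now adjoin this block to a Sidon set $A'\subset[1,p)$. Positive differences within $A'$ are below $p$, those within the block lie in $(p,2p^2)$, and mixed differences exceed $2p^2$. If $b-a=b'-a'$ are two mixed differences, then $|b-b'|<p$, so $b=b'$ and $a=a'$. The union is therefore a Sidon set. By induction, so is (7).

The block with prime $p$ contributes at least $p\,g(6p^2)$ to $\sum_{a\in A}g(a)$. Suppose that $\sqrt x\,g(x)\ge c$ for arbitrarily large $x$. For such $x$, Bertrand's postulate gives a prime $p$ between $\frac12\sqrt{x/6}$ and $\sqrt{x/6}$, and then $p\,g(6p^2)\ge c/(2\sqrt6)$. Using a sufficiently sparse sequence of these primes in (7) makes the sum diverge. ∎

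### Proof of Corollary 1

By (8), $U_j(y)\asymp y^{-\sigma_j}$ as $y\to0$. Suppose that the stated condition fails for some $k$. Then

$$U_k(y)\le Cy^{-\sigma}(1+\log y)^{-b}\qquad\text{for } y\ge1,$$

with some $b>1/2$. If a CoRM with these marginals existed, Theorem 1 would force the $\sigma_j$ to be equal.

Conversely, suppose that the condition holds for every $j$. Then (6) holds with $g(x)=c(1+x)^{-1/2}$ for a small $c>0$, and Theorem 2 applies. ∎

### Proof of Theorem 3

**Part (i).** Let $U_j$ be regularly varying with index $\sigma$. Inequality (9) gives $\beta\le\sigma$. Now let $p>\gamma$, with $y_0$ as in the definition of $\gamma$. For all $y>0$ and $s\ge1$,

$$U^\star(y/s)\le Cs^p\,U^\star(\min\{y,y_0\})\le Cs^p\big(U^\star(y)+U^\star(y_0)\big).$$

Taking $y=1/S_j$ and expectations gives $U_j(1/s)\le Cs^p(U_j(1)+U^\star(y_0))$. Hence $\sigma\le p$, and so $\sigma\le\gamma$.

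**Part (ii).** Put $v(x)=e^{-\sigma x}U^\star(e^{-x})$, and fix $x_0$ with $v(x_0)>0$. Then $v$ is positive and bounded on $[x_0,\infty)$, and $v(x)\to0$ as $x\to\infty$. The monotonicity of $U^\star$ gives

$$v(x+t)\ge e^{-\sigma t}v(x)\qquad\text{for } t\ge0. \tag{21}$$

Write $\bar v(a)=\sup_{x\ge a}v(x)$.

**Step 1: Peaks of $v$.** This step is in the spirit of the Pólya peaks of Drasin and Shea (1972). We claim that, for every $\epsilon\in(0,1)$,

$$\sup_{x_0\le a\le b}\frac{e^{\epsilon(b-a)}v(b)}{\bar v(a)}=\infty. \tag{22}$$

Suppose instead that $v(b)\le Ce^{-\epsilon(b-a)}\bar v(a)$ whenever $x_0\le a\le b$. Choose $K>0$ with $Ce^{-\epsilon K}\le1/2$. By (21),

$$\bar v(a)=\sup_{[a,a+K]}v\le e^{\sigma K}v(a+K).$$

Consequently $v(b)\le C'e^{-\epsilon(b-a')}v(a')$ whenever $x_0+K\le a'\le b$. This means that $\gamma\le(\sigma-\epsilon)^+<\sigma$, a contradiction.

**Step 2: Almost constant mixtures.** Given $\epsilon\in(0,1)$, use (22) to choose $x_0\le a\le b$ with $e^2e^{-\epsilon(b-a)}\bar v(a)\le\epsilon v(b)$. For $x\ge0$ define

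$$\varphi(x)=\int v(x+y)\,m(y)\,dy,\qquad m(y)=Z^{-1}e^{-\epsilon|y-b|}\mathbb 1_{\{y\ge a\}},$$

where $Z$ is chosen so that $\varphi(0)=1$. Integrating over $[b,b+1]$ and using (21) gives $Z\ge e^{-2}v(b)$. Hence $m(a)\bar v(a)\le\epsilon$.

The function $m$ has one jump, at $a$, and $|m'|=\epsilon m$ almost everywhere. Thus $\varphi$ is Lipschitz and, for almost every $x\ge0$,

$$|\varphi'(x)|\le\epsilon\varphi(x)+m(a)v(a+x)\le\epsilon\big(\varphi(x)+1\big). \tag{23}$$

The middle expression tends to $0$ as $x\to\infty$, because $v$ does. Moreover, (23) gives

$$2e^{-\epsilon x}\le\varphi(x)+1\le2e^{\epsilon x}.$$

In particular, $\varphi\ge1/2$ on $[0,1/(4\epsilon)]$.

**Step 3: Summation.** Set $X_1=1$. Given $X_n$, let $m_n$ and $\varphi_n$ be the functions of Step 2 for $\epsilon_n=1/(4X_n)$. Then choose $X_{n+1}\ge X_n+1$ so large that $\sum_{i\le n}|\varphi_i'(x)|\le4^{-n}$ for almost every $x\ge X_{n+1}$.

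Let $\Phi=\sum_n2^{-n}\varphi_n$. By Step 2, this series and the series of derivatives converge boundedly on compact intervals. On $[X_{n+1},X_{n+2}]$ we have

$$\Phi\ge2^{-n-2}\varphi_{n+2}\ge2^{-n-3}.$$

On the same interval, (23) gives almost everywhere

$$|\Phi'|\le4^{-n}+\epsilon_{n+1}\big(\Phi+2^{-n}\big)\le\big(8\cdot2^{-n}+9\epsilon_{n+1}\big)\Phi .$$

Therefore $t\mapsto\Phi(\log t)$ is slowly varying.

Finally,

$$1=\varphi_n(0)\ge U^\star(e^{-x_0})\int e^{-\sigma y}m_n(y)\,dy,$$

so $e^{-\sigma y}\sum_n2^{-n}m_n(y)$ is integrable. Normalize it to be the density of $\log S_j$. By (3),

$$U_j(e^{-x})=c\,e^{\sigma x}\Phi(x)\qquad\text{for } x\ge0 .$$

Thus $U_j$ is finite and regularly varying with index $\sigma$. Since $\sigma<1$, the marginal satisfies (1). ∎

### Proof of Theorem 4

Let $\sigma=\min_j\sigma_j$ and $q\in(\sigma,p]$. We have

$$\int_0^\infty\mathbb E\big[(zS_k)^q\mathbb 1_{\{zS_k>1\}}\big]\rho^\star(dz)=\int_1^\infty s^q\rho_k(ds)<\infty .$$

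Since $\rho^\star\ne0$, it follows that $\mathbb E[S_k^q]<\infty$.

Apply (9) to a marginal with index $\sigma$ for small $y$, and to $U_k$ together with Markov's inequality for large $y$. This gives $U^\star(y)\le C_qy^{-q}$ for all $y>0$. By (3), $U_k(y)\le C_q\mathbb E[S_k^q]y^{-q}$, so $\sigma_k\le q$. Letting $q\downarrow\sigma$ shows that $\sigma_k=\sigma$.

By (9) and regular variation, $U^\star(y)\le CU_k(y)$ for small $y$. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) gives $U_k(y/s)\le Cs^pU_k(y)$ for $s\ge1$ and small $y$. Hence, for $K\ge1$ and small $y$,

$$U_k(y)\le U^\star(y/K)+C\,U_k(y)\,\mathbb E[S_k^p\mathbb 1_{\{S_k>K\}}].$$

For large $K$, the last term is at most $U_k(y)/2$. Using regular variation once more, we obtain $U^\star(y)\asymp U_k(y)$ as $y\to0$. Therefore $\beta=\gamma=\sigma$, and Theorem 3(i) gives $\sigma_j=\sigma$ for every $j$. ∎
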